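\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\pw}{\mathcal{P}_m}

\begin{document}
\title[Early warning with RCA models]{Early warning with RCA models: when can a bubble be detected before it sets a record?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a stationary Random Coefficient Autoregression with i.i.d.\ coefficients and covariates and with tail index $\kappa$, which turns explosive at an unknown date. We ask whether a monitoring rule can give the alarm while the series is still far below its historical maximum. Under moment and density conditions, we prove a dichotomy. If some explosive RCA law, which we call a \textit{twin}, reproduces the way in which the stationary series climbs to high levels, then no rule has asymptotic power above its size against that law at any vanishing fraction of the maximum. If there is no twin, then a single rule with vanishing size detects each explosive law by the time the series exceeds a fixed power, smaller than one, of the maximum. A first order model has a twin if and only if the covariates do not predict the $\kappa$-th absolute moment of the coefficient. A higher order model has none if its coefficients are Gaussian, or if one of them is constant. For non-arithmetic first order models with a twin, we find the smallest asymptotic size at which every bubble can be caught at a given multiple of the maximum; it is attained by watching the level alone. We also obtain an integral test for open-ended monitoring when a twin exists, and the exact exponent gained from covariates in first order models with a known null law.
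\end{abstract}

\maketitle

\section{Introduction}

By the time a speculative episode or an epidemic wave is recognised, the damage depends mainly on how large it has become. A natural yardstick is the highest value recorded in normal times, since an alarm which comes after that value has been passed adds little to a plot of the data. It is not obvious that a statistical procedure can do better. Stationary series with multiplicative noise produce long run-ups of their own \citep{lux}, and a chance run-up can look like a loss of stability \citep{boettiger}.

Real-time bubble detection is usually studied in autoregressive models; see \citet{psy} and \citet{astill18}. \citet{ht} propose the Random Coefficient Autoregressive (RCA) model of \citet{nq} as an alternative. They develop weighted CUSUM procedures for the first order model, with and without covariates, and they point out that this literature lacks an optimality theory. The available results on timeliness concern the delay. After a training sample of length $m$, CUSUM procedures need a number of observations of order $m^{1/2}$ to find a late change (see \citealp{htw}, for GARCH models), which lets an explosive series grow to $\exp(Cm^{1/2})$. \citet{bk} obtain logarithmic delays for changes in the mean. The best constant in front of the logarithm is known for broad classes of dependent data \citep{lai,pt}, and for independent data with unknown laws \citep{br,sr}. Exponential penalties for delay, with known laws, go back to \citet{poor}. However, a first order delay result fixes the level at detection only up to a factor $m^{o(1)}$, and for one alternative at a time. To our knowledge, it is not known in which models the alarm can always come before the record.

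\medskip
\textit{Main contributions of this paper}
\medskip

We study this question in stationary RCA models of any order $p$, with i.i.d.\ coefficients and covariates and with tail index $\kappa$, under the moment and density conditions of Section \ref{model}. A bubble is a change to any explosive law for the coefficients. Let $M_m$ be the largest absolute value in the training sample, and let the monitoring horizon be asymptotically $m_0m$.

We make five contributions. First, we show that there are only two possibilities. Either the model has an explosive twin, against which no rule has asymptotic power above its size at levels $o(M_m)$; or one rule, with size tending to zero, catches every bubble by the level $M_m^{1-\delta}$, for some $\delta>0$. Second, we determine which case occurs in the standard models. If the coefficients are Gaussian and independent of the covariates, early warning is impossible when $p=1$ and possible whenever $p\geq2$. Third, in non-arithmetic first order models with a twin, any rule which catches every bubble by the level $cM_m$ has asymptotic size at least $m_0/(m_0+c^{\kappa})$, and waiting for the series to exceed $cM_m$ attains this bound. Fourth, when a twin exists, an integral test describes the levels which open-ended monitoring can guarantee. Fifth, for $p=1$ and a known null law, we find the exact power of $m$ which can be guaranteed with the help of covariates.

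The probabilistic background is not ours. Power-law tails for random recursions are due to \citet{kesten} and \citet{goldie}, and the change of measure which we use is that of \citet{kesten} and \citet{glp}. Large excursions are known to follow the changed measure: see \citet{asmussen} for random walks, and \citet{cm} for recursions with nonnegative matrices. Our Lemma \ref{shape} is a version of that principle with a polynomial rate. The closest analogue of our dichotomy is in fractal geometry. \citet{ms} prove that equilibrium measures of finitely many irreducible, non-conformal matrices are not Bernoulli, and they deduce a dimension gap by compactness. We follow the same pattern, but their rigidity theorem does not suffice here. We observe only one linear combination of the coefficients at each date, so an i.i.d.\ law could reproduce the observations without reproducing the matrices.

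Section \ref{model} sets out the model and the stopping rules, and Section \ref{asy} contains the main results. Covariates are studied further in Section \ref{cov}, examples are in Section \ref{ex}, and Section \ref{concl} discusses the scope of the results. Lemmas and proofs are in Appendices \ref{lemmas} and \ref{proofs}.

NOTATION. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_1,\dots,e_p$ for the standard basis of $\R^p$, and $\mu f=\int f\,d\mu$. The positive constants $c_0$ and $C$ may change from line to line.

\section{Monitoring RCA models for bubbles}\label{model}

Let $Y_i=(y_i,\dots,y_{i-p+1})^\top$, with $Y_0$ non-random, and
\begin{equation}\label{rca}
y_i=\xi_i^\top Y_{i-1}+B_i,\qquad B_i=\lambda^\top x_i+\epsilon_i,
\end{equation}
where $\xi_i\in\R^p$ is random and $x_i$ is a vector of observed covariates. The model of \citet{ht} has $p=1$, with $\xi_i$ independent of the covariates. Define the companion matrix $A_i$ by $A_iv=(\xi_i^\top v,v_1,\dots,v_{p-1})^\top$, so that $Y_i=A_iY_{i-1}+B_ie_1$, and put $\Pi_{j,n}=A_n\cdots A_{j+1}$. We drop the time index for a generic copy, and we write $\xi=(\xi^{(1)},\dots,\xi^{(p)})^\top$. If the pairs $(\xi_i,x_i)$ are i.i.d.\ with law $Q$, the top Lyapunov exponent is $\gamma(Q)=\lim n^{-1}E_Q\log\|\Pi_{0,n}\|$. The law of the data under the null of no change is $P_0$.

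\begin{assumption}\label{as1}
Under $P_0$: (i) the $(\xi_i,x_i)$ are i.i.d.\ with law $F$, and $-\infty\leq\gamma(F)<0$; (ii) the $\epsilon_i$ are i.i.d.\ with a bounded density, and independent of $\{(\xi_i,x_i)\}$; (iii) $\lim(E\|\Pi_{0,n}\|^\kappa)^{1/n}=1$ for some $\kappa>0$; (iv) $E\|\xi\|^{s_0}+E|B|^{s_0}<\infty$ for some $s_0>\kappa$.
\end{assumption}

\begin{assumption}\label{as2}
If $p\geq2$, there is a set of lags $J$, with $1\in J$, such that $(\xi^{(j)},j\in J)$ has a continuous, everywhere positive density. The other coefficients are constants, and $\xi^{(p)}$ is not the constant zero.
\end{assumption}

The number $\kappa$ is Kesten's tail index; for $p=1$ it solves $E|\xi|^\kappa=1$. The second assumption allows for lags with constant coefficients, as in an augmented Dickey--Fuller regression.

\subsection{Bubbles, size and power}

A \textit{bubble} is a law $Q$ for $(\xi,x)$ under which $x$ has the same law as under $F$, $E_Q\log^+\|\xi\|<\infty$ and $\gamma(Q)>0$. Under $P_{\nu,Q}$, the pairs $(\xi_i,x_i)$ have law $F$ for $i\leq\nu$ and law $Q$ for $i>\nu$, and nothing else changes. The training sample is free of changes, so $\nu\geq m$.

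A \textit{rule} is a stopping time $\tau>m$ for $\mathcal F_n=\sigma(y_i,x_i,\epsilon_i:i\leq n)$, and its \textit{size} is $P_0\{\tau<\infty\}$. Thus our lower bounds cover rules which know the null law and observe the additive errors. The rules which we construct observe only $y_i$ and $x_i$. Closed-ended monitoring stops at $N=m+m^*$, where $m^*/m\to m_0\in(0,\infty)$, and $\tau=\infty$ if there has been no alarm by then. Let
\[
M_m=\max_{1\leq i\leq m}|y_i|,\qquad \sigma_\nu(u)=\inf\{n>\nu:|y_n|>u\}.
\]
The \textit{power at level} $u$, where $u$ may depend on the training sample, is
\begin{equation}\label{power}
\pw(\tau,u,Q)=\frac1{m^*}\sum_{\nu=m}^{N-1}P_{\nu,Q}\{\tau\leq\sigma_\nu(u)\}.
\end{equation}
This is the probability that a bubble with a uniformly distributed starting date does not exceed $u$ unnoticed.

\subsection{Twins}

By Lemma \ref{eigen}, there is a continuous function $h$, positive away from the origin and unique up to a constant factor, such that
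\begin{equation}\label{h}
h(tv)=|t|^\kappa h(v),\qquad Eh(Av)=h(v).
\end{equation}
For $p=1$, $h(v)=|v|^\kappa$. On its way to a high level, the stationary series behaves as if each step from the state $v$ were reweighted by $h(Av)/h(v)$. We call a law $Q^*$ for $(\xi,x)$ a \textit{twin} of $F$ if $x$ has the same law under $Q^*$ and $F$, and
\begin{equation}\label{twin}
E_{Q^*}\phi(\xi^\top v,x)=E\left[\frac{h(Av)}{h(v)}\,\phi(\xi^\top v,x)\right]
\end{equation}
for all $v\neq0$ and all bounded measurable $\phi$. The restriction is that the same $Q^*$ must serve for every $v$.

\subsection{Two stopping rules}

The \textit{record rule} with multiple $c>0$ is
\begin{equation}\label{record}
\tau_{m,c}=\inf\{m<n\leq N:|y_n|>cM_m\}.
\end{equation}
The second rule compares the current run-up with the one which produced the record. Put
\[
\omega(v,z,x)=\left(\frac{vv^\top}{\|v\|^2},\frac{zv}{\|v\|^2},x\right),\qquad W_i=\omega(Y_{i-1},y_i,x_i).
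\]
The first two entries of $W_i$ are the summands in the normal equations of weighted least squares. If $\|Y_n\|>\log m$, let $a_n$ be the smallest $a$ such that $\|Y_i\|>\log m$ for all $a\leq i\leq n$. Let $\widehat\mu_n$ be the empirical law of $W_{a_n+1},\dots,W_n$; if this list is empty or undefined, let $\widehat\mu_n$ be the point mass at zero. Fix Lipschitz functions $f_1,f_2,\dots$, bounded by one, which determine weak convergence, and set $d(\mu,\mu')=\sup_j|\mu f_j-\mu'f_j|/j$. With $n_m$ the date of the training record, and with tuning constants $\delta,\zeta>0$, define
\begin{equation}\label{shaperule}
\widehat\tau_m=\inf\left\{m<n\leq N:|y_n|>M_m^{1-\delta}\text{ and }d(\widehat\mu_n,\widehat\mu_{n_m})>2\zeta\right\}.
\end{equation}

\section{Asymptotics}\label{asy}

\subsection{When early warning is possible}

Our main result is the following.

\begin{theorem}\label{dich}
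Suppose that Assumptions \ref{as1} and \ref{as2} hold, and let $m\to\infty$.

(i) If $F$ has a twin $Q^*$, then $Q^*$ is a bubble. For every sequence of rules $\tau_m$ and every positive sequence $c_m\to0$,
\[
\pw(\tau_m,c_mM_m,Q^*)\leq P_0\{\tau_m<\infty\}+o(1).
\]

(ii) If $F$ has no twin, then for every sufficiently small $\zeta>0$ there is a $\delta_0>0$ such that, for $0<\delta<\delta_0$,
\[
P_0\{\widehat\tau_m<\infty\}\to0\qquad\text{and}\qquad\pw(\widehat\tau_m,M_m^{1-\delta},Q)\to1\quad\text{for every bubble }Q.
\]
\end{theorem}

There is no intermediate case. If every bubble can be caught at a level smaller than the record by some diverging factor, then the factor can be taken to be a power of $m$. The admissible $\zeta$ and $\delta$ depend on the null law, but not on $Q$. The next result says which case applies.

\begin{theorem}\label{who}
Suppose that Assumptions \ref{as1} and \ref{as2} hold.

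(i) If $p=1$, then $F$ has a twin if and only if $E(|\xi|^\kappa\mid x)=1$ a.s., and in that case $dQ^*=|\xi|^\kappa dF$.

(ii) If $p\geq2$, and either some coefficient is constant or $\xi$ is Gaussian, then $F$ has no twin.
\end{theorem}

\begin{corollary}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, with $\xi$ Gaussian and independent of $x$. Then part (i) of Theorem \ref{dich} applies if $p=1$, and part (ii) applies if $p\geq2$.
\end{corollary}

Intuitively, in a first order model the cheapest way to rise is the same at every date, and so a permanent change can imitate it. With several lags, the cheapest way to rise depends on the recent path. Spontaneous run-ups then show a feedback from the path to the coefficients, which no i.i.d.\ law can copy in the cases covered by Theorem \ref{who}(ii).

\subsection{Optimality of the record rule}

In first order models with a twin, we can also find the constant.

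\begin{theorem}\label{price}
Suppose that Assumption \ref{as1} holds with $p=1$ and $E(|\xi|^\kappa\mid x)=1$ a.s., and that the law of $\log|\xi|$ given $\xi\neq0$ is non-arithmetic. Fix $c>0$ and let $m\to\infty$.

(i) For every bubble $Q$, $\pw(\tau_{m,c},cM_m,Q)\to1$. Moreover,
\[
P_0\{\tau_{m,c}<\infty\}\to\frac{m_0}{m_0+c^\kappa}.
\]

(ii) If a sequence of rules satisfies $\pw(\tau_m,cM_m,Q^*)\to1$, then $P_0\{\tau_{m,c}<\tau_m\}\to0$. In particular,
\[
\liminf_{m\to\infty}P_0\{\tau_m<\infty\}\geq\frac{m_0}{m_0+c^\kappa}.
\]
\end{theorem}

Hence a rule which gives the same guarantee as the record rule must, asymptotically, raise all of its false alarms. For $c=1$, neither the rule nor the bound involves any parameter. If $m^*=m$, a rule which is asymptotically sure to ring by the time of a new record gives a false alarm at least half of the time. A size of $5\%$ then requires $c\geq19^{1/\kappa}$. In general, size $\alpha$ is obtained with $c^\kappa=m_0(1-\alpha)/\alpha$, and by Lemma \ref{frechet} we may replace $\kappa$ here with any consistent estimator from the training sample.

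\subsection{Open-ended monitoring}

If monitoring never stops, the guaranteed level must increase with the starting date of the bubble.

\begin{theorem}\label{open}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and that $F$ has a twin $Q^*$. Let $u_\nu\geq1$ be non-decreasing.

(i) If $\sum u_\nu^{-\kappa}=\infty$, then for every $m$ and every rule $\tau$,
\[
\liminf_{\nu\to\infty}P_{\nu,Q^*}\{\tau\leq\sigma_\nu(u_\nu)\}\leq P_0\{\tau<\infty\}.
\]

(ii) If $\sum u_\nu^{-\kappa}<\infty$, then the size of $\tau=\inf\{n>m:|y_n|>\min(u_{\lceil n/2\rceil},n^{2/\kappa})\}$ tends to zero as $m\to\infty$. For every $m$ and every bubble $Q$, $P_{\nu,Q}\{\tau\leq\sigma_\nu(u_\nu)\}\to1$ as $\nu\to\infty$.
\end{theorem}

For example, the levels $(\nu\log^a\nu)^{1/\kappa}$ can be guaranteed with size below one if and only if $a>1$.

\section{The gain from covariates}\label{cov}

\citet{astill23} and \citet{ht} recommend covariates as a way to improve bubble detection. By Theorem \ref{who}(i), covariates which are independent of the coefficient leave the first order barrier in place, however much of $B_i$ they explain. Those which predict $|\xi|^\kappa$ do help, because spontaneous run-ups then come with unusual covariates. To measure the gain, let $p=1$ and
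\[
\Lambda(s)=E\log E(|\xi|^s\mid x).
\]

\begin{theorem}\label{covth}
Suppose that Assumption \ref{as1} holds with $p=1$, and that $\Lambda(\kappa_x)=0$ for some $0<\kappa_x<s_0$. Then $\kappa_x\geq\kappa$, with equality if and only if $F$ has a twin.

(i) For each $\rho>1/\kappa_x$ there are rules $\tau_m$, depending on the null law, whose size tends to zero and for which $\pw(\tau_m,m^\rho,Q)\to1$ for every bubble $Q$.

(ii) There is a bubble $Q_x$ such that $\pw(\tau_m,m^\rho,Q_x)\leq P_0\{\tau_m<\infty\}+o(1)$ for all $0<\rho<1/\kappa_x$ and all rules $\tau_m$.
\end{theorem}

By Lemmas \ref{recordlem} and \ref{maxlem}, $\log M_m/\log m\to1/\kappa$ in probability. The critical level is therefore $M_m^{\kappa/\kappa_x}$, on the logarithmic scale.

\section{Examples}\label{ex}

\subsection{A change in the mean of the coefficient}

The alternative in \citet{ht} shifts the mean of $\xi$ and leaves the errors unchanged. The twin can be of exactly this form. Let $\xi=\Delta Z$, independent of $x$, where $Z$ is Poisson with mean $1/\Delta$. This is a stochastic unit root model with $\kappa=1$. Since $\Delta jP\{Z=j\}=P\{Z=j-1\}$, the twin is the law of $\xi+\Delta$. Theorems \ref{dich}(i), \ref{price} and \ref{open} then hold even if only shifts in the mean are allowed.

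With Gaussian errors of small variance, a shift is almost as hard to detect as the twin. Let $\xi$ be $N(\beta,\sigma_1^2)$, independent of $x$, and let $\beta$ move from $1+(1/2-g_0)\sigma_1^2$ to $1+(1/2+g_1)\sigma_1^2$, where $g_0,g_1>0$. The Kullback--Leibler divergence is $D(Q)=(g_0+g_1)^2\sigma_1^2/2$. As $\sigma_1\to0$, Taylor expansions give $\kappa\to2g_0$ and $\gamma(Q)/\sigma_1^2\to g_1$. By Lemma \ref{lailem}, no rule has asymptotic power above its size at the level $M_m^{a}$ if $a<\kappa\gamma(Q)/D(Q)$, and
\[
\frac{\kappa\gamma(Q)}{D(Q)}\to\frac{4g_0g_1}{(g_0+g_1)^2}.
\]
The limit is one if $g_1=g_0$, and it is at least $8/9$ if $1/2\leq g_1/g_0\leq2$.

\subsection{A covariate which predicts growth}

Let $\log\xi=-a+\sigma_1(rx+(1-r^2)^{1/2}Z)$, where $x$ and $Z$ are independent standard normals, $a>0$ and $|r|<1$. Then $\kappa=2a/\sigma_1^2$ and $\kappa_x=\kappa/(1-r^2)$. The critical level is $M_m^{1-r^2}$, where $r^2$ is the share of the variance of $\log\xi$ explained by the covariate.

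\section{Discussion and conclusions}\label{concl}

We have judged monitoring rules by the level which a bubble reaches before the alarm. Under our assumptions, all bubbles can be caught well below the historical record exactly when the stationary law has no twin. The basic first order model has one, and under the conditions of Theorem \ref{price} no detector improves on the guarantee given by the level itself. Covariates which predict $|\xi|^\kappa$ remove the twin, and so do further lags with constant or Gaussian coefficients.

The results are asymptotic, and they concern the onset of a bubble from a stationary regime. Our covariates are serially independent, whereas \citet{ht} allow weak dependence. Power is for each fixed bubble. The exponent $\delta$ in Theorem \ref{dich}(ii) is not explicit and may be small, and we give no data-driven choice of $\delta$ and $\zeta$. Finally, for $p\geq2$ with all coefficients random and non-Gaussian, Theorem \ref{dich} applies, but we have not classified the solutions of (\ref{twin}).

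{\footnotesize
\begin{thebibliography}{99}
\bibitem[Asmussen(1982)]{asmussen} Asmussen, S. (1982). Conditioned limit theorems relating a random walk to its associate, with applications to risk reserve processes and the GI/G/1 queue. \textit{Adv. Appl. Probab.} 14, 143--170.
\bibitem[Astill et al.(2018)]{astill18} Astill, S., D. Harvey, S. Leybourne, R. Sollis and A. M. R. Taylor (2018). Real-time monitoring for explosive financial bubbles. \textit{J. Time Ser. Anal.} 39, 863--891.
\bibitem[Astill et al.(2023)]{astill23} Astill, S., A. M. R. Taylor, N. Kellard and I. Korkos (2023). Using covariates to improve the efficacy of univariate bubble detection methods. \textit{J. Empir. Finance} 70, 342--366.
\bibitem[Bastian and Kutta(2025)]{bk} Bastian, P. and T. Kutta (2025). TWIN: Two window inspection for online change point detection. arXiv:2510.11348.
\bibitem[Bhattacharyya and Ramdas(2026)]{br} Bhattacharyya, S. and A. Ramdas (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.
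\bibitem[Boettiger and Hastings(2012)]{boettiger} Boettiger, C. and A. Hastings (2012). Early warning signals and the prosecutor's fallacy. \textit{Proc. R. Soc. B} 279, 4734--4739.
\bibitem[Bougerol and Picard(1992)]{bp} Bougerol, P. and N. Picard (1992). Strict stationarity of generalized autoregressive processes. \textit{Ann. Probab.} 20, 1714--1730.
\bibitem[Collamore and Mentemeier(2018)]{cm} Collamore, J. F. and S. Mentemeier (2018). Large excursions and conditioned laws for recursive sequences generated by random matrices. \textit{Ann. Probab.} 46, 2064--2120.
\bibitem[de Haan et al.(1989)]{dh} de Haan, L., S. Resnick, H. Rootz\'en and C. de Vries (1989). Extremal behaviour of solutions to a stochastic difference equation with applications to ARCH processes. \textit{Stoch. Process. Appl.} 32, 213--224.
\bibitem[Furstenberg and Kesten(1960)]{fk} Furstenberg, H. and H. Kesten (1960). Products of random matrices. \textit{Ann. Math. Statist.} 31, 457--469.
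\bibitem[Goldie(1991)]{goldie} Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. \textit{Ann. Appl. Probab.} 1, 126--166.
\bibitem[Guivarc'h and Le Page(2016)]{glp} Guivarc'h, Y. and \'E. Le Page (2016). Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 52, 503--574.
\bibitem[H\"ormander(1990)]{hor} H\"ormander, L. (1990). \textit{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\bibitem[Horv\'ath and Trapani(2023)]{ht} Horv\'ath, L. and L. Trapani (2023). Real-time monitoring with RCA models. arXiv:2312.11710.
\bibitem[Horv\'ath et al.(2024)]{htw} Horv\'ath, L., L. Trapani and S. Wang (2024). Sequential monitoring for explosive volatility regimes. arXiv:2404.17885.
\bibitem[Kesten(1973)]{kesten} Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \textit{Acta Math.} 131, 207--248.
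\bibitem[Lai(1998)]{lai} Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \textit{IEEE Trans. Inform. Theory} 44, 2917--2929.
\bibitem[Lux and Sornette(2002)]{lux} Lux, T. and D. Sornette (2002). On rational bubbles and fat tails. \textit{J. Money Credit Bank.} 34, 589--610.
\bibitem[Morris and Sert(2019)]{ms} Morris, I. D. and C. Sert (2019). A converse statement to Hutchinson's theorem and a dimension gap for self-affine measures. arXiv:1909.08532.
\bibitem[Nicholls and Quinn(1982)]{nq} Nicholls, D. F. and B. G. Quinn (1982). \textit{Random Coefficient Autoregressive Models: An Introduction}. Springer.
\bibitem[Pergamenchtchikov and Tartakovsky(2018)]{pt} Pergamenchtchikov, S. and A. G. Tartakovsky (2018). Asymptotically optimal pointwise and minimax quickest change-point detection for dependent data. \textit{Stat. Inference Stoch. Process.} 21, 217--259.
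\bibitem[Phillips et al.(2015)]{psy} Phillips, P. C. B., S. Shi and J. Yu (2015). Testing for multiple bubbles: historical episodes of exuberance and collapse in the S\&P 500. \textit{Int. Econ. Rev.} 56, 1043--1078.
\bibitem[Poor(1998)]{poor} Poor, H. V. (1998). Quickest detection with exponential penalty for delay. \textit{Ann. Statist.} 26, 2179--2205.
\bibitem[Saha and Ramdas(2026)]{sr} Saha, A. and A. Ramdas (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.
\end{thebibliography}}

\appendix

\section{Preliminary lemmas}\label{lemmas}

Assumptions \ref{as1} and \ref{as2} hold throughout. ``Tight'' means bounded in probability, uniformly in $m$ and $\nu$. Since $\gamma(F)<0$, $Y_n$ converges in distribution under $P_0$ \citep{bp}, so $Y_\nu$ is tight.

For $1\leq j\leq n$, $Y_n$ is the sum of $\epsilon_j\Pi_{j,n}e_1$ and a vector which does not involve $\epsilon_j$. Projecting on $\Pi_{j,n}e_1$ and using the bounded density of $\epsilon_j$ gives
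\begin{equation}\label{anti}
P\left\{\|Y_n\|<t\|\Pi_{j,n}e_1\|\ \middle|\ (\xi_i,x_i)_{i\geq1},(\epsilon_i)_{i\neq j}\right\}\leq Ct,
\end{equation}
both under the null and under any bubble.

\begin{lemma}\label{eigen}
(i) There is a probability measure $\chi$ on the unit sphere such that
\begin{equation}\label{dual}
E\int G(A^\top w)\chi(dw)=\int G\,d\chi
\end{equation}
for all continuous $G$ which are homogeneous of degree $\kappa$. The function $h(v)=\int|w^\top v|^\kappa\chi(dw)$ satisfies $c_0\|v\|^\kappa\leq h(v)\leq\|v\|^\kappa$, and up to a factor it is the only continuous solution of (\ref{h}).

(ii) Let $P^h_v$ be the law under which the first $n$ pairs $(\xi_i,x_i)$ have density $h(\Pi_{0,n}v)/h(v)$ with respect to $F^{\otimes n}$. Under $P^h_v$, the lines spanned by $\Pi_{0,n}v$ form a uniformly geometrically ergodic Feller chain. Its invariant law $\pi$ has full support.

(iii) There is an $I>0$ such that $n^{-1}\log h(\Pi_{0,n}v)\to I$ in $P^h_v$-probability.
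\end{lemma}

\begin{proof}
For $p=1$, parts (i) and (ii) are immediate, with $\chi$ uniform on $\{-1,1\}$. Let $p\geq2$. Then $A$ is a.s.\ invertible, since $|\det A|=|\xi^{(p)}|$. Send $\chi$ to the normalised version of the measure
\[
\phi\mapsto E\int\|A^\top w\|^\kappa\phi\left(A^\top w/\|A^\top w\|\right)\chi(dw).
\]
This map is weakly continuous, so it has a fixed point by the Schauder--Tychonoff theorem. This gives (\ref{dual}) with a factor $k>0$ on the right, and hence $Eh(Av)=kh(v)$.

If $v_1\neq0$, integrating out all coefficients but the first shows that $\xi^\top v$ has a positive density $\psi(z\mid v)$. By Fatou's lemma it is lower semicontinuous in $(z,v)$. Fix $v\neq0$, and let $z_n$ be the first coordinate of $\Pi_{0,n}v$. The vector $\Pi_{0,p-1}v=(z_{p-1},\dots,z_0)^\top$ is not zero, and $z_j\neq0$ implies $z_{j+1}\neq0$ a.s. Hence $z_{p-1}\neq0$ a.s. It follows that $\Pi_{0,2p-1}v$ has a density, namely the expectation of a product of $p$ factors $\psi$. Its value at $w$ is positive and lower semicontinuous in $(v,w)$, provided that no coordinate of $w$ vanishes. It is therefore bounded away from zero when $\|v\|=1$ and $w$ lies in any given closed ball which avoids the coordinate hyperplanes.

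The zeros of $h$ form a proper subspace, so $k^{2p-1}h(v)=Eh(\Pi_{0,2p-1}v)>0$. Thus $h$ is comparable to $\|v\|^\kappa$, and $k=1$ by Assumption \ref{as1}(iii). The lower bound on the density survives multiplication by $h(w)/h(v)$. This is Doeblin's condition for the chain of lines, and $\pi$ has full support because the ball was arbitrary. The Feller property follows by dominated convergence. If $h'$ also solves (\ref{h}), then $h'/h$ is a bounded harmonic function of the chain, so it is constant.

For (iii) and any $p$, note that $h(Av)/h(v)\leq C\|A\|^\kappa$. So under $P_v^h$ the increments of $\log h(\Pi_{0,n}v)$ have bounded conditional second moments. Their conditional mean at the state $v$ is a Kullback--Leibler divergence. It is positive if $v_1\neq0$, because $h(Av)$ is then non-degenerate. The laws of large numbers for martingales and for the chain complete the proof.
\end{proof}

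\begin{lemma}\label{recordlem}
There is a $C$ such that $P_0\{m^{(1-\eta)/\kappa}\leq M_m\leq m^C\}\to1$ for all $\eta>0$.
\end{lemma}

\begin{proof}
By (\ref{h}), $E\|\Pi_{j,n}\|^\kappa\leq C$. Hence $E\|Y_n\|^\kappa\leq Cn^{\max(1,\kappa)}$, which gives the upper bound. Let $l=\lfloor\log m/(I+2\eta)\rfloor$. By Lemma \ref{eigen}(iii) and a change of measure, for large $m$,
\[
P_0\{h(\Pi_{0,l}e_1)\geq e^{(I-\eta)l}\}\geq c_0e^{-(I+\eta)l}.
\]
Split the training sample into blocks $\{j,\dots,j+l\}$. By (\ref{anti}), given the past, each block has $\|Y_{j+l}\|^\kappa\geq c_0e^{(I-\eta)l}$ with probability at least $c_0e^{-(I+\eta)l}$. Since $me^{-(I+\eta)l}/l\to\infty$, this happens in some block with probability tending to one. As $\eta$ is arbitrary, the lower bound follows.
\end{proof}

\begin{lemma}\label{growth}
Let $Q$ be a bubble and $0<g<\gamma(Q)$. Uniformly in $\nu$,
\[
\lim_{k\to\infty}P_{\nu,Q}\{\|Y_{\nu+n}\|\geq e^{gn}\text{ for all }n\geq k\}=1,
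\]
and $P_{\nu,Q}\{\sigma_\nu(u)\leq\nu+g^{-1}\log u\}\to1$ as $u\to\infty$.
\end{lemma}

\begin{proof}
The vectors $\Pi_{\nu+j,\nu+p}e_1$, $1\leq j\leq p$, form a triangular basis of $\R^p$. So $\max_{j\leq p}\|\Pi_{\nu+j,\nu+n}e_1\|$ is at least a positive random multiple of $\|\Pi_{\nu+p,\nu+n}\|$. By \citet{fk}, $n^{-1}\log\|\Pi_{\nu+p,\nu+n}\|\to\gamma(Q)$ a.s. The joint law of these matrices does not depend on $\nu$. Apply (\ref{anti}) with $t=n^{-2}$, and sum over $j\leq p$ and $n\geq k$, to get the first claim. The second follows from the first with a slightly larger $g$.
\end{proof}

\begin{lemma}\label{maxlem}
Suppose that $p=1$ or $J=\{1,\dots,p\}$. Then $\varrho_a=\sup_{v\neq0}E(h(Av)/h(v))^a<1$ for $0<a<1$, and
\[
P_0\left\{\max_{1\leq n\leq k}|y_n|>u\right\}\leq Cku^{-\kappa}\qquad\text{for all }k\geq1,\ u>0.
\]
\end{lemma}

\begin{proof}
Here $h(Av)$ is non-degenerate for every $v\neq0$, so $\varrho_a<1$ by Jensen's inequality and compactness. With $q=\min(1,\kappa)$, the definition of $h$ gives
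\begin{equation}\label{triangle}
h(v+be_1)^{q/\kappa}\leq h(v)^{q/\kappa}+|b|^q.
\end{equation}
Hence $Eh(Av+Be_1)\leq h(v)+C(1+\|v\|^{\kappa-q})$. Choose $a<1$ with $a\kappa>\kappa-q$. As $\|v\|\to\infty$, $Eh^a(Av+Be_1)\leq(\varrho_a+o(1))h^a(v)$. So $V=h+h^a$ satisfies $EV(Av+Be_1)\leq V(v)+C$ for all $v$. Now apply the maximal inequality to the nonnegative supermartingale $V(Y_n)+C(k-n)$, $0\leq n\leq k$.
\end{proof}

Suppose now that there is a twin, and write $P_\nu^*=P_{\nu,Q^*}$. Define
\[
\ell_i=\frac{h(Y_i-B_ie_1)}{h(Y_{i-1})},\qquad L_{j,n}=\prod_{i=j+1}^n\ell_i,\qquad R_n=\sum_{j=m}^{n-1}L_{j,n}.
\]
The $\sigma$-field $\mathcal F_n$ is generated by $(\xi_i^\top Y_{i-1},x_i,\epsilon_i)$, $i\leq n$. By (\ref{twin}), $L_{\nu,n}$ is the density of $P^*_\nu$ with respect to $P_0$ on $\mathcal F_n$. Thus $R_n$ is the Shiryaev--Roberts statistic for the twin. The next lemma shows that the level of the series controls it.

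\begin{lemma}\label{kraft}
A twin $Q^*$ is a bubble. For each $\eta>0$ there is a $K$ such that, for all $m$, all rules $\tau$ and all numbers $u_\nu\geq1$,
\begin{equation}\label{krafteq}
\sum_{\nu\geq m}u_\nu^{-\kappa}\left(P_\nu^*\{\nu<\tau\leq\sigma_\nu(u_\nu)\}-\eta\right)^+\leq KP_0\{\tau<\infty\}.
\end{equation}
\end{lemma}

\begin{proof}
Taking $v=e_j$ in (\ref{twin}) gives $E_{Q^*}|\xi^{(j)}|^{s_0-\kappa}<\infty$. Also, $\Pi_{0,n}v$ has the same law under $Q^*$ as under $P_v^h$. So $\gamma(Q^*)\geq I/\kappa>0$, and $Q^*$ is a bubble. By Theorem \ref{who}(ii), whose proof uses only Lemma \ref{eigen}, Lemma \ref{maxlem} applies. Put $\varrho=\varrho_{1/2}$. We claim that, for some $K$,
\begin{equation}\label{srbound}
P_\nu^*\left\{\max_{\nu<n\leq\sigma_\nu(u)}R_n>Ku^\kappa\right\}\leq\eta\qquad\text{for all }\nu\geq m,\ u\geq1.
\end{equation}

First, $E_0R_\nu^{1/2}\leq\sum_k\varrho^k$, and for $j\geq\nu$,
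\begin{equation}\label{hell}
E_\nu^*\left(L_{j,j+k}^{-1/2}\mid\mathcal F_j\right)\leq\varrho^k.
\end{equation}
Since $R_n/L_{\nu,n}=R_\nu+\sum_{j=\nu}^{n-1}L_{\nu,j}^{-1}$, the variable $\sup_{n>\nu}R_n/L_{\nu,n}$ is tight under $P_\nu^*$.

Second, by (\ref{triangle}),
\[
L_{\nu,n}=\frac{h(Y_n)}{h(Y_\nu)}\prod_{i=\nu+1}^n\frac{h(Y_i-B_ie_1)}{h(Y_i)}\leq\frac{h(Y_n)}{h(Y_\nu)}\exp\left(C\sum_{i>\nu}\frac{|B_i|^q}{\|Y_i\|^q}\right).
\]
By (\ref{anti}) with $j=n$, each $1/\|Y_i\|$, $i\geq\nu$, is tight. Together with Lemma \ref{growth}, this shows that the series is tight. Hence there is a $K_1\geq1$ such that, with probability at least $1-\eta/3$, $L_{\nu,n}\leq b=K_1u^\kappa$ for all $\nu\leq n<\sigma_\nu(u)$. On this event $\sigma_\nu(u)\leq T=\inf\{n>\nu:L_{\nu,n}>b\}$.

Third, we bound the overshoot at $T$. With $r=s_0/\kappa-1$ we have $E^*_\nu(\ell_n^r\mid\mathcal F_{n-1})\leq C$. By (\ref{hell}) at the time of the first visit, the expected number of visits of $L_{\nu,n}$ to any interval $(z/e,z]$ is at most $e^{1/2}/(1-\varrho)$. Markov's inequality therefore gives
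\[
P_\nu^*\{L_{\nu,T}>tb\}\leq Ct^{-r}E_\nu^*\sum_{n\geq\nu}\left(\frac{L_{\nu,n}}b\right)^r1\{L_{\nu,n}\leq b\}\leq Ct^{-r}\sum_{k\geq0}e^{-rk}.
\]
The three steps prove (\ref{srbound}).

By (\ref{srbound}), the $\nu$-th term in (\ref{krafteq}) is at most
\[
u_\nu^{-\kappa}E_0\left[L_{\nu,\tau};\ \nu<\tau<\infty,\ R_\tau\leq Ku_\nu^\kappa\right]\leq KE_0\left[\frac{L_{\nu,\tau}}{R_\tau};\ \nu<\tau<\infty,\ R_\tau>0\right].
\]
The ratios $L_{\nu,\tau}/R_\tau$ add up to one over $m\leq\nu<\tau$, and (\ref{krafteq}) follows.
\end{proof}

The next two lemmas do not require a twin. Let $\theta$ be a symmetrically distributed unit vector whose line has law $\pi$. Given $\theta$, let $(\xi,x)$ have density $h(A\theta)/h(\theta)$ with respect to $F$. Denote by $\mu^*$ the law of $\omega(\theta,\xi^\top\theta,x)$.

\begin{lemma}\label{shape}
For each $0<\zeta<1$ there are $r>0$ and $C$ such that, for large $m$ and all $u>\log m$,
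\[
P_0\{|y_n|\geq u\text{ and }d(\widehat\mu_n,\mu^*)>\zeta\text{ for some }n\leq N\}\leq CN\left(\frac{\log m}u\right)^{\kappa(1+r)}.
\]
\end{lemma}

\begin{proof}
Let $f$ be one of the finitely many functions $\pm f_j$, $j\leq2/\zeta$. Put $\bar f(v)=E^h_vf(\omega(v,\xi^\top v,x))$, and let $\mathcal K$ be the kernel of the chain of lines. By Lemma \ref{eigen}(ii), $g=\sum_{k\geq0}(\mathcal K^k\bar f-\mu^*f)$ is a continuous function of the line, and $g-\mathcal Kg=\bar f-\mu^*f$. Set $g(0)=0$ and
\[
D_i=f(W_i)-\mu^*f-\zeta+g(Y_i)-g(Y_{i-1}).
\]
For $\|v\|=1$ and $0<b\leq1$, let
\[
\Psi(t,r,v,b)=E_0\left[\left(\frac{h(Y_i)}{h(Y_{i-1})}\right)^{1+r}e^{tD_i}\ \middle|\ Y_{i-1}=v/b\right].
\]
By homogeneity, we may replace $Y_{i-1}$ and $Y_i$ in this expectation with $v$ and $Av+bBe_1$. The function $h^{1+r}e^{tg}$ is continuous on $\R^p$. So, by dominated convergence, $\Psi$ is continuous on the compact set where $0\leq t,b\leq1$, $0\leq r\leq s_0/\kappa-1$ and $\|v\|=1$. At $r=b=0$ it equals $E_v^he^{tD}$, where $D$ is bounded and has mean $-\zeta$. This is at most $1-t\zeta+Ct^2$, which is below one for a small $t>0$. Fix such a $t$. There is then an $r>0$ such that $\Psi\leq1$ for all $v$ and all small $b$. The same $t$ and $r$ can be used for each $f$.

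Fix $a\geq1$. For large $m$, it follows that
\[
Z_n=h(Y_n)^{1+r}\exp\left(t\sum_{i=a+1}^nD_i\right)1\{\|Y_{a-1}\|\leq\log m\},\qquad n\geq a,
\]
stopped when $\|Y_n\|\leq\log m$, is a nonnegative supermartingale. Also, $E_0Z_a\leq C(\log m)^{\kappa(1+r)}$. If the event in the lemma occurs at $n$ and $a_n=a$, then $\sum_{i=a+1}^n(f(W_i)-\mu^*f-\zeta)\geq0$ for one of the functions $f$; this includes the case of an empty sum. Since $g$ is bounded, $Z_n\geq c_0u^{\kappa(1+r)}$. Apply the maximal inequality, and sum over $f$ and $a\leq N$.
\end{proof}

Let $\mathcal C$ be the set of laws of $\omega(\theta',\xi'^\top\theta',x')$, where $\theta'$ is any random unit vector, $(\xi',x')$ is independent of $\theta'$, and $x'$ has the null law of $x$.

\begin{lemma}\label{sep}
If $F$ has no twin, then $d_0=\inf_{\mu\in\mathcal C}d(\mu,\mu^*)>0$.
\end{lemma}

\begin{proof}
Otherwise there are triples $(\theta'_k,\xi'_k,x'_k)$ whose laws in $\mathcal C$ converge weakly to $\mu^*$. We may take $\theta'_k$ symmetric. For $\|v\|=1$, $\omega(v,z,x)$ determines $x$ and $\pm(v,z)$ continuously. So $(\theta'_k,\xi_k'^\top\theta'_k,x'_k)$ converges in law to the vector $(\theta,\xi^\top\theta,x)$ which defines $\mu^*$.

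Since $\theta$ has full support, covering the sphere with finitely many small caps gives $P\{|w^\top\theta'_k|>1/2\}\geq c_0$ for all unit vectors $w$ and all large $k$. By independence,
\[
P\{\|\xi'_k\|>2t\}\leq c_0^{-1}P\{|\xi_k'^\top\theta'_k|>t\}.
\]
Hence the laws of $(\xi'_k,x'_k)$ have a weak limit point $Q$, under which $x$ has its null law. For bounded continuous $\phi$, $Q$ satisfies (\ref{twin}) for almost every $v$ under the law of $\theta$. Both sides are continuous in $v$, so (\ref{twin}) holds on the sphere, and by scaling for all $v\neq0$. Thus $Q$ is a twin.
\end{proof}

The first part of the next lemma is due to \citet{dh} for nonnegative recursions. We include a proof which allows for signs.

\begin{lemma}\label{frechet}
Under the conditions of Theorem \ref{price} and under $P_0$:

(i) the variables $M_m^\kappa/m$ and $\max_{m<n\leq N}|y_n|^\kappa/m^*$ converge jointly in law to $\Theta/E_1$ and $\Theta/E_2$, where $\Theta>0$ is a constant and $E_1,E_2$ are independent standard exponentials;

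(ii) $S_n(z)=\sum_{j=1}^n|B_j\Pi_{j,n}|1\{|\Pi_{j,n}|\leq z\}$ satisfies $ES_n(z)^{s_0}\leq Cz^{s_0-\kappa}$.
\end{lemma}

\begin{proof}
(i) The stationary solution $\bar y_n$ satisfies $\sup_n|y_n-\bar y_n|<\infty$ a.s., so we work with it. We have $E|\xi|^\kappa=1$, moments of order above $\kappa$, a non-arithmetic $\log|\xi|$, and no $y$ with $\xi y+B=y$ a.s. Under these conditions, Theorem 4.1 of \citet{goldie} gives $u^\kappa P\{|\bar y_0|>u\}\to C_0\in(0,\infty)$.

Let $u=(tm)^{1/\kappa}$ and $b=\lfloor m^{1/2}\rfloor$. The process $\bar y_j-\Pi_{0,j}\bar y_0$ is independent of $\bar y_0$. By Lemma \ref{maxlem}, its largest absolute value over $j\leq b$ is $o_P(u)$. Thus, if $k\to\infty$ with $k\leq b$,
\[
P\left\{\max_{1\leq j\leq k}|\bar y_j|\leq u\ \middle|\ |\bar y_0|>u\right\}\to\vartheta=P\left\{Z\sup_{j\geq1}|\Pi_{0,j}|\leq1\right\},
\]
where $Z$ is an independent Pareto variable with index $\kappa$. Since $\gamma(F)<0$, $\vartheta>0$. Splitting according to the last exceedance gives $P\{\max_{n\leq b}|\bar y_n|>u\}\sim\Theta b/(tm)$, with $\Theta=C_0\vartheta$.

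Let $l=\lceil\log^2m\rceil$. Since $E|\Pi_{n-l,n}\bar y_{n-l}|^{\kappa/2}\leq C\varrho_{1/2}^l$, the $l$-dependent sequence $\bar y_n-\Pi_{n-l,n}\bar y_{n-l}$ is within one of $\bar y_n$ for all $n\leq N$, outside an event of probability $o(1/m)$. Split each of the two periods into blocks of length $b$ separated by gaps of length $l$. Only $o(m)$ dates are left out, and they contain an exceedance with probability $o(1)$. The blocks of the $l$-dependent sequence are independent, and (i) follows.

(ii) Let $U_k=|\Pi_{0,k}|$. By time reversal, $S_n(z)$ is stochastically bounded by $\sum_{k\geq0}|B_{k+1}|U_k1\{U_k\leq z\}$. For an integer $l$, let $S^{(l)}$ collect the terms with $e^{l-1}<U_k\leq e^l$. Since $U_k^\kappa$ is a martingale, there is such a term with probability at most $e^{-\kappa(l-1)}$. From the first such term onwards, $S^{(l)}$ is at most $e^l$ times an independent copy of $\sum_k|B_{k+1}|1\{U_k>1/e\}$. This sum has a finite moment of order $s_0$, because $B_{k+1}$ is independent of $U_k$ and $P\{U_k>1/e\}$ decays geometrically. So $E(S^{(l)})^{s_0}\leq Ce^{(s_0-\kappa)l}$. Sum over $l\leq\lceil\log z\rceil$, using Minkowski's inequality if $s_0\geq1$ and subadditivity otherwise.
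\end{proof}

The last lemma is the information bound of \citet{lai}, restated for our criterion.

\begin{lemma}\label{lailem}
Let $Q\ll F$ be a bubble with $D(Q)=E_Q\log(dQ/dF)<\infty$. If $0<\rho<\gamma(Q)/D(Q)$, then $\pw(\tau_m,m^\rho,Q)\leq P_0\{\tau_m<\infty\}+o(1)$ for all rules $\tau_m$.
\end{lemma}

\begin{proof}
Let $k=\lfloor(1-2\eta)\log m/D(Q)\rfloor$. For small $\eta>0$, Lemma \ref{growth} gives $\sigma_\nu(m^\rho)\leq\nu+k$ with probability tending to one. By the law of large numbers, the likelihood ratio of the pairs $(\xi_i,x_i)$, $\nu<i\leq\nu+k$, is at most $m^{1-\eta}$ with probability tending to one. Both statements are uniform in $\nu$. Hence
\[
\sum_{\nu=m}^{N-1}P_{\nu,Q}\{\nu<\tau_m\leq\sigma_\nu(m^\rho)\}\leq o(m)+m^{1-\eta}\sum_\nu P_0\{\nu<\tau_m\leq\nu+k\}.
\]
The last sum is at most $k$. Finally, $P_{\nu,Q}\{\tau_m\leq\nu\}\leq P_0\{\tau_m<\infty\}$.
\end{proof}

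\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{dich}]
(i) By Lemma \ref{kraft}, $Q^*$ is a bubble. Lemma \ref{maxlem} gives $M_m=O_P(m^{1/\kappa})$. So $c_mM_m\leq u=\max(1,c_m^{1/2}m^{1/\kappa})$ with probability tending to one. By (\ref{krafteq}) with $u_\nu=u$,
\[
\pw(\tau_m,c_mM_m,Q^*)\leq P_0\{\tau_m<\infty\}+\eta+Ku^\kappa/m^*+o(1).
\]
The result follows because $u^\kappa=o(m)$ and $\eta$ is arbitrary.

(ii) Take $\zeta<d_0/3$, with $d_0$ from Lemma \ref{sep}. Take $r$ from Lemma \ref{shape}, and $\delta>0$ such that $(1-2\delta)(1+r)>1$. By Lemma \ref{recordlem}, $M_m^{1-\delta}\geq u=m^{(1-2\delta)/\kappa}$ with probability tending to one. By Lemma \ref{shape}, with $P_0$-probability tending to one, $d(\widehat\mu_n,\mu^*)\leq\zeta$ for every $n\leq N$ with $|y_n|\geq u$, including $n=n_m$. There is then no alarm, so the size tends to zero.

Now fix a bubble $Q$, and write $\sigma=\sigma_\nu(M_m^{1-\delta})$ and $a=a_\sigma$. All statements below are uniform in $m\leq\nu\leq N-\log^2m$. By Lemmas \ref{recordlem} and \ref{growth} and the tightness of $Y_\nu$, with probability tending to one,
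\[
\nu<a\leq\sigma\leq\nu+C\log m\leq N.
\]
At date $i$, $\log^+\|Y_i\|$ increases by at most $\log(1+\|A_i\|+|B_i|)$. After the change, these bounds are i.i.d.\ and integrable. By the strong law, their sums over subintervals of $(\nu,\nu+C\log m]$ differ from their means by $o_P(\log m)$, uniformly over the subintervals. Their sum over $[a,\sigma]$ is at least $\log u-\log\log m$. Hence $\sigma-a\geq c_0\log m$ with probability tending to one.

Fix $f=f_j$, and put $W_i'=\omega(Y_{i-1},\xi_i^\top Y_{i-1},x_i)$ and $f^Q(v)=E_Qf(\omega(v,\xi^\top v,x))$. For $a<i\leq\sigma$,
\[
|f(W_i)-f(W_i')|\leq\min(2,C|B_i|/\log m).
\]
The sum of the right-hand side over $(\nu,\nu+C\log m]$ has expectation $o(\log m)$. The variables $f(W_i')-f^Q(Y_{i-1})$, $i>\nu$, are bounded martingale differences. By Doob's inequality, their sums over the same subintervals are uniformly $O_P(\log^{1/2}m)$. Therefore
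\[
\widehat\mu_\sigma f-\frac1{\sigma-a}\sum_{i=a+1}^\sigma f^Q(Y_{i-1})=o_P(1).
\]
The average equals $\widetilde\mu f$, where $\widetilde\mu\in\mathcal C$ is obtained by drawing $\theta'$ uniformly from the directions of $Y_a,\dots,Y_{\sigma-1}$, and $(\xi',x')$ from $Q$. Since $j$ was arbitrary, $d(\widehat\mu_\sigma,\widetilde\mu)=o_P(1)$. The training sample has its null law, so $d(\widehat\mu_\sigma,\widehat\mu_{n_m})\geq d_0-\zeta-o_P(1)$. As $d_0-\zeta>2\zeta$, we have $\widehat\tau_m\leq\sigma$ with probability tending to one. The omitted values of $\nu$ contribute $o(1)$ to (\ref{power}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{who}]
(i) For $p=1$, (\ref{twin}) says that $dQ^*=|\xi|^\kappa dF$. This leaves the law of $x$ unchanged if and only if $E(|\xi|^\kappa\mid x)=1$ a.s.

(ii) Suppose that $Q^*$ is a twin. We distinguish three cases.

\textit{Case 1: $\xi^{(j)}$ is a constant for some $j$.} Then $Ae_j$ is not random, so $h(Ae_j)=h(e_j)$. By (\ref{twin}) with $v=e_j$, $\xi^{(j)}$ equals the same constant under $Q^*$. Apply (\ref{twin}) with $v=w+te_j$ and $\phi(z,x)=e^{\mathrm iz}$, and cancel the factor $\exp(\mathrm it\xi^{(j)})$:
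\[
E_{Q^*}e^{\mathrm i\xi^\top w}=E\left[e^{\mathrm i\xi^\top w}\frac{h(A(e_j+w/t))}{h(e_j+w/t)}\right]\to Ee^{\mathrm i\xi^\top w}\qquad\text{as }t\to\infty.
\]
So $\xi$ has the same law under $Q^*$ and $F$. Now (\ref{twin}) with $v=e_1$ forces $h(Ae_1)=h(e_1)$ a.s. This is impossible, because $\xi^{(1)}$ is unbounded.

In the remaining cases, $\xi$ is Gaussian under $F$ with a positive definite covariance matrix $\Sigma$. By (\ref{twin}), $E_{Q^*}\exp(\xi^\top v)<\infty$ for all $v$.

\textit{Case 2: $\kappa$ is not an even integer.} We first show that $h$ is infinitely differentiable on $\{v_1\neq0\}$. We have $h(v)=Eh(\Pi_{0,p}v)$. The density of $\Pi_{0,p}v$ at $z$ is a product of $p$ normal densities, whose means and variances are polynomials in $(v,z)$. The variances are at least $c_0v_1^2$, because $v_1$ is a coordinate of $\Pi_{0,j}v$ for every $j<p$. Each derivative of this density in $v$ is therefore bounded by the density times a polynomial in $\|z\|$, locally uniformly in $v$. So all distributional derivatives of $h$ are locally bounded on $\{v_1\neq0\}$, which proves the claim.

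Next, let $\phi\geq0$ be smooth and not identically zero, with compact support in $\R\setminus\{0\}$. With $\psi(\cdot\mid v)$ the normal density of $\xi^\top v$, (\ref{twin}) reads
\[
h(v)E_{Q^*}\phi(\xi^\top v)=\int\phi(z)h(z,v_1,\dots,v_{p-1})\psi(z\mid v)\,dz.
\]
The right-hand side is smooth and positive for all $v\neq0$, and $E_{Q^*}\phi(\xi^\top v)$ is smooth. Hence the existence of a twin makes $h$ smooth on all of $\R^p\setminus\{0\}$. We show that this is impossible.

A homogeneous distribution which is smooth away from the origin has a Fourier transform which is smooth away from the origin \citep[Theorem 7.1.18]{hor}. Away from zero, the one-dimensional transform of $|t|^\kappa$ is $-2\Gamma(\kappa+1)\sin(\pi\kappa/2)|t|^{-1-\kappa}$, and the constant is not zero in the present case. So for smooth $\phi$ with compact support in $\R^p\setminus\{0\}$, the integral of $h$ against the transform of $\phi$ is a fixed non-zero multiple of $\int G_\phi\,d\chi$, where
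\[
G_\phi(w)=\int_{\R}|t|^{-1-\kappa}\phi(tw)\,dt.
\]
Consequently $\int G_\phi\,d\chi=\int\phi(w)H(w)\,dw$, for a function $H\geq0$ which is continuous on $\R^p\setminus\{0\}$ and not identically zero. The function $G_\phi$ is continuous and homogeneous of degree $\kappa$, and $G_\phi(A^\top w)=G_{\phi\circ A^\top}(w)$. Thus (\ref{dual}) gives $E\int\phi(A^\top w)H(w)\,dw=\int\phi(w)H(w)\,dw$. A change of variables shows that
\begin{equation}\label{super}
H(w)\geq E\left[H\left((A^\top)^{-1}w\right)/|\xi^{(p)}|\right]
\end{equation}
holds with equality for almost every $w$. By continuity and Fatou's lemma, the inequality holds for every $w\neq0$.

Now $A^\top w=w_1\xi+(w_2,\dots,w_p,0)^\top$. Hence $(A^\top)^{-1}$ maps $(w',0)$ to $(0,w')$ for every non-zero $w'\in\R^{p-1}$. Since $E|\xi^{(p)}|^{-1}=\infty$, (\ref{super}) forces $H(0,w')=0$. In particular $H(e_p)=0$. By (\ref{super}) again, $H$ vanishes a.s.\ at
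\[
(A^\top)^{-1}e_p=(1,-\xi^{(1)},\dots,-\xi^{(p-1)})^\top/\xi^{(p)}.
\]
This vector has full support in $\R^p$, so $H\equiv0$, a contradiction.

\textit{Case 3: $\kappa$ is an even integer.} Now $h$ is a homogeneous polynomial of degree $\kappa$. For Gaussian $\xi$ and any polynomial $G$,
\[
E[e^{\xi^\top v}G(\xi)]=Ee^{\xi^\top v}\,EG(\xi+\Sigma v).
\]
Hence (\ref{twin}) gives
\[
\Phi(v):=\frac{E_{Q^*}e^{\xi^\top v}}{Ee^{\xi^\top v}}=\frac{Eh\left(Av+(v^\top\Sigma v)e_1\right)}{h(v)}.
\]
Expanding the numerator in powers of $v^\top\Sigma v$ yields $\Phi=\Phi_0+\dots+\Phi_\kappa$, with $\Phi_k$ homogeneous of degree $k$ and
\[
\Phi_\kappa(v)=h(e_1)(v^\top\Sigma v)^\kappa/h(v)>0\qquad\text{for }v\neq0.
\]
As a ratio of moment generating functions, $\Phi$ is analytic at the origin. Comparing with its Taylor series along rays shows that each $\Phi_k$ is a polynomial.

The map $G\mapsto EG(\xi+\Sigma\,\cdot)$ acts on the leading part of a polynomial by the substitution $\Sigma$. It is therefore a bijection on polynomials of degree at most $\kappa$. Let $G$ be the preimage of $\Phi$. Its leading part is $\Phi_\kappa(\Sigma^{-1}\cdot)$, so $G(z)\to\infty$ as $\|z\|\to\infty$. By the uniqueness of Laplace transforms, $G$ is the density of the law of $\xi$ under $Q^*$ with respect to its law under $F$. Thus $G\geq0$. Finally, (\ref{twin}) with $v=e_p$ gives the polynomial identity
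\[
E\left(G(\xi)\mid\xi^{(p)}=b\right)=b^\kappa h(e_1)/h(e_p).
\]
At $b=0$, this forces $G$ to vanish on the hyperplane $\{z_p=0\}$. The hyperplane is unbounded because $p\geq2$, and we again have a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{price}]
(i) We have $\tau_{m,c}\leq\sigma_\nu(cM_m)$ whenever $\sigma_\nu(cM_m)\leq N$. So the power tends to one by Lemmas \ref{recordlem} and \ref{growth}. By Lemma \ref{frechet}(i), the size tends to $P\{m_0/E_2>c^\kappa/E_1\}=m_0/(m_0+c^\kappa)$.

(ii) Write $T=\tau_{m,c}$. If $\nu<T<\infty$, then $T=\sigma_\nu(cM_m)$. Hence
\[
E_0[R_T;T<\tau_m]=\sum_{\nu=m}^{N-1}P_\nu^*\{\nu<T<\tau_m\}\leq m^*\left(1-\pw(\tau_m,cM_m,Q^*)\right)=o(m).
\]
For every $\eta>0$, it follows that
\[
P_0\{T<\tau_m\}\leq P_0\{T<\infty,R_T\leq\eta m\}+o(1).
\]
Let $z=(\eta m)^{1/\kappa}$. For $p=1$ we have $L_{j,n}=|\Pi_{j,n}|^\kappa$. So, for large $m$, the last event implies $|\Pi_{j,T}|\leq z$ for all $m\leq j\leq T$, and hence
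\[
cM_m<|y_T|\leq z|y_m|+\max_{n\leq N}S_n(z).
\]
By Lemma \ref{frechet}(ii), $P_0\{\max_{n\leq N}S_n(z)>tm^{1/\kappa}\}\leq Ct^{-s_0}\eta^{s_0/\kappa-1}$. Both $y_m$ and $m^{1/\kappa}/M_m$ are tight. Letting $m\to\infty$, then $\eta\to0$, and then $t\to0$ proves that $P_0\{T<\tau_m\}\to0$. The bound on the size follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{open}]
(i) If the series diverges, (\ref{krafteq}) gives $\liminf_\nu P_\nu^*\{\nu<\tau\leq\sigma_\nu(u_\nu)\}\leq\eta$ for every $\eta>0$. Also, $P_\nu^*\{\tau\leq\nu\}\leq P_0\{\tau<\infty\}$.

(ii) The boundary $b_n=\min(u_{\lceil n/2\rceil},n^{2/\kappa})$ is non-decreasing, and $\sum b_n^{-\kappa}<\infty$. By Lemma \ref{maxlem}, the size is at most $C\sum_{k\geq\lfloor\log_2m\rfloor}2^kb_{2^k}^{-\kappa}$, which tends to zero by Cauchy condensation. For $n\leq2\nu$ we have $b_n\leq u'=\min(u_\nu,(2\nu)^{2/\kappa})$. By Lemma \ref{growth}, $\sigma_\nu(u')\leq2\nu$ with probability tending to one. On that event, $\tau\leq\sigma_\nu(u')\leq\sigma_\nu(u_\nu)$.
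\end{proof}

\begin{proof}[Proof of Theorem \ref{covth}]
The function $\Lambda$ is convex, and $\Lambda(s)\leq\log E|\xi|^s<0$ for $0<s<\kappa$. So $\kappa_x\geq\kappa$, and $\Lambda<0$ on $(0,\kappa_x)$. By the equality case of Jensen's inequality, $\Lambda(\kappa)=0$ if and only if $E(|\xi|^\kappa\mid x)=1$ a.s.

(i) Fix $1/\rho<s<\kappa_x$. By monotone convergence, there is a $K$ such that $q_K(x)=E((|\xi|+|B|/K)^s\mid x)$ satisfies $E\log q_K(x)<0$. Define
\[
U_n=\frac{|y_n|}{\max(|y_{n-1}|,K)},\qquad T_m=0,\qquad T_n=(1+T_{n-1})\frac{U_n^s}{q_K(x_n)},
\]
and stop at the first $n\leq N$ with $T_n\geq m\log m$. Since $U_n\leq|\xi_n|+|B_n|/K$, the sequence $T_n+N-n$ is a nonnegative supermartingale under $P_0$. So the size is at most $m^*/(m\log m)$.

Under a bubble, $\sigma=\sigma_\nu(m^\rho)\leq\nu+C\log m$ with probability tending to one. Let $j$ be the last date in $[\nu,\sigma)$ with $|y_j|\leq K$, and let $j=\nu$ if there is none. The product of the $U_i$ over $(j,\sigma]$ telescopes, which gives
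\[
\log T_\sigma\geq s\rho\log m-s\log\max(|y_\nu|,K)-\sum_{i=j+1}^\sigma\log q_K(x_i).
\]
The covariates keep their null law. By the strong law, the last sum is at most $o_P(\log m)$, uniformly over subintervals of $(\nu,\nu+C\log m]$. Since $s\rho>1$, the power tends to one.

(ii) Let $q_*(x)=E(|\xi|^{\kappa_x}\mid x)$, so that $\log q_*(x)$ is integrable with mean zero. Define $dQ_x/dF=|\xi|^{\kappa_x}/q_*(x)$, which leaves the law of $x$ unchanged. We have
\[
E_{Q_x}(|\xi|^{-\kappa_x}\mid x)\leq\frac1{q_*(x)},\qquad E_{Q_x}(|\xi|^{s_0-\kappa_x}\mid x)=\frac{E(|\xi|^{s_0}\mid x)}{q_*(x)}.
\]
By the conditional Jensen inequality, $\log|\xi|$ is integrable under $Q_x$. Hence $D(Q_x)=\kappa_x\gamma(Q_x)$. This number is positive, since otherwise $Q_x=F$ and $\gamma(F)=0$. So $Q_x$ is a bubble with $\gamma(Q_x)/D(Q_x)=1/\kappa_x$, and Lemma \ref{lailem} completes the proof.
\end{proof}

\end{document}
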